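\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[An Extremal Property Of Haar Matrices]{An Extremal Property Of Haar Matrices\\ Under Rank-One Multiplicative Perturbations}
\author{Claude}
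\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $U$ be an $N\times N$ unitary matrix and $A=I_N-(1-t)vv^*$, where $v$ is uniform on the sphere and independent of $U$. For $N^{-1+\delta}\le |t|\le N^{-\delta}$ we prove that the smallest modulus of an eigenvalue of $UA$ is stochastically largest when $U$ is Haar-distributed, up to an error $N^{-c}$. Nothing is assumed about the spectrum of $U$. At the critical time $t=aN^{-1/2}$ we determine the cases of asymptotic equality. This gives necessary and sufficient conditions for the Gaussian limits found by Forrester and Ipsen and by Fares. We also show that a strongly separated outlier at that time requires $|\tr U|/\sqrt N\to\infty$ in probability, and that this threshold is sharp.
\end{abstract}
\maketitle

\section*{Introduction}

When a unitary matrix is damped in one direction, most of its eigenvalues stay near the unit circle, while a few may travel far into the disk. Fyodorov \cite{Fyo} introduced this model for a chaotic system with one open channel. In that interpretation the eigenvalue closest to the origin is the resonance with the shortest lifetime.

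For a Haar matrix and a damping factor $t$ of order $N^{-1/2}$, Forrester and Ipsen \cite{FI} proved that the eigenvalues converge to the zeros of a Gaussian power series with a prescribed constant term. Fyodorov, Khoruzhenko and Prellberg \cite{FKP} computed the law of the smallest modulus of a zero of this series. Dubach and Reker \cite{DR} regarded $t$ as a time. Under regularity assumptions, they showed that one eigenvalue is isolated near the origin well below the scale $N^{-1/2}$, and that the whole spectrum is near the circle well above it.

Fares \cite{Fares} extended the Gaussian limit to unitarily invariant matrices with i.i.d.\ eigenvalues whose moments are smaller than every power of $N$. He deduced that this model has no strongly separated outlier at the critical time. More recently, Li, Liu and Najnudel \cite{LLN} obtained a limit of the same form for the CMV models of the circular $\beta$-ensembles. All these results give sufficient conditions, for spectra that are close to uniform.

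We ask how far they can be taken when the spectrum is arbitrary and the damped direction is uniformly distributed. The answer comes from an inequality. Over a wide range of times, no spectrum keeps the eigenvalues away from the origin better than that of a Haar matrix. Its cases of equality identify all the models for which the limit theorems of \cite{FI} and \cite{Fares} hold.

\subsection*{Definitions and main results.}
We write $D_r=\{|z|<r\}$ and $\D=D_1$. The space $H(D_r)$ of analytic functions on $D_r$ carries the topology of locally uniform convergence. Zeros and eigenvalues are counted with multiplicity. Point processes on $\D$ \emph{converge vaguely} if their integrals against each continuous compactly supported function converge in law. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$.

Throughout, $U$ is a deterministic or random $N\times N$ unitary matrix, and $v$ is uniform on the unit sphere of $\C^N$ and independent of $U$. For $t\in\D$ we set
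\[
A(t)=I_N-(1-t)vv^*,\qquad \rho=\min\{|\lambda|:\lambda\in\Sp(UA(t))\}.
\]
If the law of $U$ is invariant under unitary conjugation, any other independent unit vector $v$ gives the same law for the spectrum. The models of \cite{FI} and \cite{Fares} are therefore included.

Let $c_1,c_2,\ldots$ be independent standard complex Gaussian variables. For $a\in\C^*$ and $r\in(0,1)$, put
\[
G(z)=\sum_{k\ge1}c_kz^k,\qquad \phi_a=a-G,\qquad
\Pi(a,r)=\PP(\phi_a\text{ has no zero in }D_r).
\]
By \cite[Theorem 1.2]{FKP}, with $q=r^2$, the number $n_r$ of zeros of $\phi_a$ in $\overline{D_r}$ satisfies
\begin{equation}\label{fkp}
\E\binom{n_r}{m}=\frac{q^{m(m-1)/2}\,\re^{|a|^2(1-q^{-m})}}{(1-q)\cdots(1-q^m)},
\qquad \PP(n_r=0)=\sum_{m\ge0}(-1)^m\,\E\binom{n_r}{m}.
\end{equation}
Since $\E n_r$ is continuous in $r$, a given circle $|z|=r$ almost surely carries no zero. Thus \eqref{fkp} is an explicit formula for $\Pi(a,r)$. Our main result is the following.

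\begin{theorem}\label{main}
For every $\delta\in(0,1/2)$ there are $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and $N^{-1+\delta}\le|t|\le N^{-\delta}$, then for every $U$ and every $r\in(0,1)$,
\begin{equation}\label{bound}
\PP(\rho\ge r)\le \Pi(\sqrt N\,t,r)+N^{-c}.
\end{equation}
If $U$ is Haar-distributed, then also $\PP(\rho\ge r)\ge\Pi(\sqrt N\,t,r)-N^{-c}$.
\end{theorem}

This is a sharp lower bound, in law, on the depth $1-\rho$ reached by the spectrum. For example, let $t=N^{-1/2+\alpha}$ with $0<\alpha<1/2$, and let $0<\theta<2\alpha$. Then \eqref{bound} and Lemma \ref{Pi} below show that, whatever $U$ is, w.h.p.\ some eigenvalue has $1-|\lambda|^2>\theta N^{-2\alpha}\log N$. The range of exponents in the theorem cannot be enlarged: \eqref{bound} fails at $t=-1/N$ and at fixed $t\in(0,1)$, as we show at the end of Section \ref{S2}.

We next describe the cases of equality at the critical time. It turns out that the limit law of $\rho$ alone forces the convergence of the whole point process.

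\begin{theorem}\label{general}
Let $t=aN^{-1/2}$ with $a\in\C^*$ fixed, and let $U=U_N$ be any sequence of random unitary matrices. The following are equivalent.
\begin{enumerate}[label=\roman*)]
\item The eigenvalues of $UA(t)$ converge vaguely to the zeros of $\phi_a$.
\item $\PP(\rho\ge r)\to\Pi(a,r)$ for every $r\in(0,1)$.
\item $N^{-1/2}\sum_{k\ge1}|\tr U^k|\,r^k\to0$ in probability for every $r\in(0,1)$.
\end{enumerate}
\end{theorem}

The model of Fares is $M=V\diag(Z_1,\ldots,Z_N)V^*$, where $V$ is Haar-distributed and the $Z_j$ are i.i.d.\ on the unit circle and independent of $V$. Within this class the uniform law is extremal.

\begin{theorem}\label{iid}
Let $U=M$, where the law of $Z_1$ is arbitrary and may depend on $N$. Let $t=aN^{-1/2}$ with $a\in\C^*$ fixed, and $a'=a/\sqrt2$. Then $\limsup_N\PP(\rho\ge r)\le\Pi(a',r)$ for every $r\in(0,1)$, and the following are equivalent.
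\begin{enumerate}[label=\roman*)]
\item The eigenvalues of $MA(t)$ converge vaguely to the zeros of $\phi_{a'}$.
\item $\PP(\rho\ge r)\to\Pi(a',r)$ for every $r\in(0,1)$.
\item $\sqrt N\sum_{k\ge1}|\E Z_1^k|\,r^k\to0$ for every $r\in(0,1)$.
\end{enumerate}
\end{theorem}

In \cite[Theorem 3]{Fares}, statement i) is proved when $\sup_{k\ge1}|\E Z_1^k|=o(N^{-b})$ for all $b$. Theorem \ref{iid} shows that $b=1/2$ suffices and that no smaller exponent does. Here are three examples.
\begin{itemize}
\item For the wrapped normal law, $|\E Z_1^k|=\re^{-k^2s^2/2}$, and i) holds if and only if $s^2-\log N\to\infty$. It fails for $s^2=\log N$, a choice that the examples in \cite{Fares} appear to allow.
\item For the wrapped Cauchy law, $|\E Z_1^k|=\re^{-\gamma k}$, and the condition is $\gamma-\frac12\log N\to\infty$.
\item For the density $1+\cos(n\theta)$ with respect to the uniform law, the condition is $n/\log N\to\infty$. When $n=\lfloor\log N\rfloor$ each fixed moment is eventually zero, and yet i) fails.
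\end{itemize}

Following \cite{DR}, we say that $UA(t)$ has a \emph{strongly separated outlier} if there are $\alpha_1<\alpha_2$ and $d_1,d_2\in(0,1)$ such that, with $R_i=d_iN^{\alpha_i}/(1+N^{\alpha_i})$, w.h.p.\ $D_{R_1}$ contains exactly one eigenvalue and $\D\setminus D_{R_2}$ contains $N-1$ eigenvalues. At the critical time this was excluded in \cite{DR} for Haar matrices and in \cite{Fares} for the model above under the moment assumption. A condition on one trace is enough.

\begin{theorem}\label{outlier}
Let $t=aN^{-1/2}$ with $a\in\C^*$ fixed. If $U_NA(t)$ has a strongly separated outlier, then $|\tr U_N|/\sqrt N\to\infty$ in probability. On the other hand, for every sequence $\omega_N\to\infty$ with $\omega_N\le\sqrt N/2$, there is a model $M$ with $\tr M/(\omega_N\sqrt N)\to1$ in probability for which $MA(t)$ has such an outlier.
\end{theorem}

The proofs start from the equation for the eigenvalues used in \cite{FI,DR,Fares}. It exhibits them as the zeros of $h-X$, where $h$ depends on the spectrum, $h(0)=\sqrt Nt$, and $X$ is a fluctuation. We show that the hole probability of $h-G$ is largest when $h$ is constant. This resembles Anderson's inequality \cite{And}, but the zero-free functions with a given value at $0$ do not form a symmetric convex set. We rely instead on plurisubharmonicity and rotation invariance, through H\"ormander's $L^2$ method \cite{Hor}. The use of a symmetry to improve an $L^2$ estimate comes from \cite{CFM,CE}, and Barthe and Cordero-Erausquin \cite{BCE} proved a related correlation inequality for plurisubharmonic functions. A second difficulty is that $X$ need not resemble $G$ for a general spectrum. We use Harnack's inequality and Montel's theorem to show that such spectra do no better.

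\subsection*{Plan of the paper.}
Section \ref{S1} contains the Gaussian inequality and its equality case. Theorem \ref{main} is deduced from it in Section \ref{S2}. Theorems \ref{general} and \ref{iid} are proved together in Section \ref{S3}, and Theorem \ref{outlier} in Section \ref{S4}.

\section{Hole Probabilities Of Shifted Gaussian Analytic Functions}\label{S1}

No matrices appear in this section. Its purpose is the following statement.

\begin{proposition}\label{shift}
Let $r\in(0,1)$ and $h\in H(D_r)$ with $h(0)=a\neq0$. Then
\[
\PP(h-G\text{ has no zero in }D_r)\le\Pi(a,r),
\]
with equality only if $h$ is constant.
\end{proposition}

Rotating the variable $z$ acts on Taylor coefficients by
\[
T_\theta(x_1,\ldots,x_n)=(\re^{\ri\theta}x_1,\re^{2\ri\theta}x_2,\ldots,\re^{n\ri\theta}x_n).
\]
We say that a function $u$ on $\C^n$ has \emph{weight} $m\in\mathbb Z$ if $u\circ T_\theta=\re^{-\ri m\theta}u$ for all $\theta$. Thus $\bar x_j$ has weight $j$, and $\db_j=\partial/\partial\bar x_j$ lowers the weight by $j$. An entire function of positive weight is zero, as its Taylor series shows. The next lemma is proved at the end of the section.

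\begin{lemma}\label{graded}
Let $\Phi:\C^n\to[0,\infty)$ be continuous, plurisubharmonic and of weight $0$. Let $d\nu=\re^{-|x|^2-\Phi(x)}dx$. Every polynomial $u$ in $x,\bar x$ of weight $m$ satisfies
\begin{equation}\label{gap}
m\int|u|^2d\nu\le\sum_{j=1}^n j\int|\db_ju|^2d\nu.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{shift}]
For $f\in H(D_r)$ with $f(0)=a$, let $\varrho(f)$ be the smallest modulus of a zero of $f$, or $r$ if there is none. For $p>0$ put $\Theta_p(f)=(\varrho(f)/r)^p$. By Hurwitz's theorem $\Theta_p$ is continuous. As $p\to\infty$ it decreases to the indicator $\Theta_\infty$ of the zero-free functions.

Suppose that $f=a-\sum_{k\le n}x_kz^k$. Then $-\log\Theta_p(f)=p\log^+(rS(x))$, where $S(x)$ is the spectral radius of the companion matrix of $z^n-a^{-1}\sum_k x_kz^{n-k}$. The logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic \cite{Ves}. Hence Lemma \ref{graded} applies to $\Phi=-\log\Theta_p$. We let $n\to\infty$, and then possibly $p\to\infty$. Dominated convergence gives
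\begin{equation}\label{gapG}
m\,\E\big[|u|^2\Theta_p(\phi_a)\big]\le\sum_{j\ge1}j\,\E\big[|\db_ju|^2\Theta_p(\phi_a)\big],\qquad 0<p\le\infty,
\end{equation}
for every polynomial $u$ of weight $m$ in finitely many of the $c_k,\bar c_k$.

Write $h=a+\sum_{k\ge1}h_kz^k$, and define
\[
F_p(s)=\E\,\Theta_p\big(h(s\,\cdot)-G\big)\quad(0\le s\le1),\qquad Q(y)=\sum_{k\ge1}|h_k|^2y^k.
\]
Consider the expansion
\[
\exp\Big(-\sum_{k\ge1}s^kh_k\bar c_k\Big)=\sum_{m\ge0}s^mu_m.
\]
Here $u_m$ is a polynomial of weight $m$, and $\db_ju_m=-h_ju_{m-j}$, with $u_l=0$ for $l<0$. When $Q(s^2)<\infty$ the expansion converges in $L^2$. By rotation invariance its terms remain orthogonal after the measure is multiplied by $\Theta_p(\phi_a)$. The Cameron--Martin formula therefore gives, when $Q(s^2)<\infty$,
\begin{equation}\label{CM}
F_p(s)=\re^{-Q(s^2)}B(s^2),\qquad B(y)=\sum_{m\ge0}B_my^m,\qquad B_m=\E\big[|u_m|^2\Theta_p(\phi_a)\big].
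\end{equation}
By \eqref{gapG}, $mB_m\le\sum_{j\le m}j|h_j|^2B_{m-j}$. If $h$ is a polynomial, this gives $B'\le Q'B$ on $[0,\infty)$, so $F_p$ is nonincreasing. For general $h$ we first take $p<\infty$ and approximate $h$ by its Taylor polynomials, and then let $p\to\infty$. We find that $F_\infty$ is nonincreasing on $[0,1]$. The required inequality is $F_\infty(1)\le F_\infty(0)$.

Assume now that equality holds and that $h$ is not constant. Let $m\ge1$ be the first index with $h_m\ne0$, and let $\mathcal K$ be the event that $\phi_a$ has no zero in $D_r$. It contains the event $\sum_k|c_k|r^k<|a|$, so $\PP(\mathcal K)>0$. Formula \eqref{CM} holds for $s<r$ and yields
\[
F_\infty(s)=\PP(\mathcal K)+s^{2m}|h_m|^2\big(\E[|c_m|^2\mathbf 1_{\mathcal K}]-\PP(\mathcal K)\big)+o(s^{2m}).
\]
As $F_\infty$ is constant, $u=\bar c_m$ gives equality in \eqref{gapG} for $p=\infty$. The difference of the two sides of \eqref{gapG} is a nonnegative Hermitian form on the polynomials of weight $m$. By Cauchy--Schwarz, $\bar c_m$ is orthogonal for this form to $c_m^{l-1}\bar c_m^{\,l}$ for every $l\ge1$. This means that
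\[
\E[|c_m|^{2l}\mathbf 1_{\mathcal K}]=l\,\E[|c_m|^{2l-2}\mathbf 1_{\mathcal K}].
\]
Conditionally on $\mathcal K$, the variable $|c_m|^2$ thus has moments $l!$ and is still exponential. It follows that $\PP(\mathcal K\mid |c_m|>R)=\PP(\mathcal K)$ for all $R$. But Rouch\'e's theorem on $|z|=r/2$ bounds the left side by
\[
\PP\Big(|a|+\sum_{k\ne m}|c_k|(r/2)^k\ge R(r/2)^m\Big),
\]
which tends to $0$ as $R\to\infty$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{graded}]
Convolution with a radial mollifier preserves the assumptions on $\Phi$, so we may take $\Phi$ smooth. Using radial cutoffs, it suffices to prove \eqref{gap} for $u\in C_c^\infty$ of weight $m$. We do so by induction on $m$, the case $m\le0$ being trivial.

Norms and scalar products are those of $L^2(\nu)$. Put $\psi=|x|^2+\Phi$ and $\mathcal E(u)=\sum_jj\|\db_ju\|^2$. The formal adjoint of $\db_j$ is $\db_j^*=-\partial_j+\partial_j\psi$, and $[\db_k,\db_j^*]=\partial_j\db_k\psi$. The operator $\mathcal L=\sum_jj\,\db_j^*\db_j$ is elliptic and commutes with composition by $T_\theta$.

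Let $m\ge1$, let $w\in C_c^\infty$ have weight $m$, and put $w_j=\db_jw$. Since $\db_kw_j=\db_jw_k$, integration by parts gives
\begin{align*}
\|\mathcal Lw\|^2
&=\sum_{j,k}jk\,\|\db_kw_j\|^2+\sum_{j,k}jk\int(\partial_j\db_k\psi)\,w_j\overline{w_k}\,d\nu\\
&\ge\sum_jj\,\mathcal E(w_j)+\sum_jj^2\|w_j\|^2
\ \ge\ \sum_j\big(j(m-j)+j^2\big)\|w_j\|^2=m\,\mathcal E(w).
\end{align*}
The first inequality uses the plurisubharmonicity of $\Phi$. The second is the induction hypothesis for $w_j$, which has weight $m-j$. Consequently
\[
|\langle u,\mathcal Lw\rangle|^2\le\mathcal E(u)\,\mathcal E(w)\le m^{-1}\mathcal E(u)\,\|\mathcal Lw\|^2.
\]
This proves \eqref{gap} once we know that these functions $\mathcal Lw$ are dense in the subspace of $L^2(\nu)$ of weight $m$.

Let $f$ lie in that subspace and be orthogonal to all of them. Averaging over $T_\theta$ shows that $f$ is orthogonal to $\mathcal Lw$ for every $w\in C_c^\infty$. By ellipticity, $f$ is smooth and $\mathcal Lf=0$. For a real cutoff $\chi$,
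\[
0=\operatorname{Re}\langle\mathcal Lf,\chi^2f\rangle=\mathcal E(\chi f)-\sum_jj\|f\,\db_j\chi\|^2.
\]
Take $\chi=1$ on larger and larger balls, with $\sup|\nabla\chi|\to0$. We obtain $\db_jf=0$ for all $j$. Thus $f$ is entire and has positive weight, so $f=0$.
\end{proof}

\section{A Bound Valid For Every Spectrum}\label{S2}

By conditioning we may suppose that $U$ is deterministic. Write its eigenvalues as $\re^{2\pi\ri x_j}$ with $0\le x_1\le\cdots\le x_N<1$, and set
\[
K(z,x)=\frac{z\re^{-2\pi\ri x}}{1-z\re^{-2\pi\ri x}},\qquad K_j(z)=K(z,x_j).
\]
We use the eigenvalue equation of \cite{DR,Fares} in the following form.

\begin{lemma}\label{equation}
The eigenvalues of $UA(t)$ in $\D$ have the law of the zeros of
\begin{equation}\label{f}
f(z)=\frac1{\sqrt N}\sum_{j=1}^NW_j\Big(\frac t{1-t}-K_j(z)\Big),
\end{equation}
where the $W_j$ are independent exponential variables of mean $1$.
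\end{lemma}
\begin{proof}
For $z\in\D$ we have $\det(U-z)\ne0$ and
\[
\det(UA(t)-z)=\det(U-z)\big(1-(1-t)v^*(I_N-zU^*)^{-1}v\big).
\]
The squared moduli of the coordinates of $v$ in an orthonormal eigenbasis have the joint law of the $W_j/\sum_lW_l$. With these values the last factor is a nonzero multiple of $f(z)$.
\end{proof}

We now fix the parameters. Put $a=\sqrt Nt$ and
\[
\beta=\delta/10,\qquad L=\lceil2/\beta\rceil,\qquad\kappa=L^{-2}\le\beta/80,\qquad\sigma=\sigma(r)=\frac r{\sqrt{1-r^2}}.
\]
In this section $N$ is large and constants $C$ depend only on $\delta$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability smaller than any power of $N$, uniformly in all the other parameters.

Define $r_\pm$ by $\sigma(r_\pm)=N^{\pm\kappa}|a|$. Unless stated otherwise, $r\in[r_-,r_+]$. Then
\begin{equation}\label{scales}
\eps:=\frac{\sigma+\sigma^{-1}}{\sqrt N}\le2N^{\kappa-\delta},\qquad
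\frac\sigma{\sqrt N}=\eps r^2,\qquad
\frac r{\sqrt N(1-r)}\le2\eps\sigma,\qquad r(1-r)\ge\frac1N.
\end{equation}
We shall use a slightly smaller radius, a small length and a small level:
\[
r'=r-N^{-\kappa}r(1-r),\qquad\eta=N^{-2\kappa}r(1-r),\qquad b=N^{-\beta}\sigma\ge N^{-1}.
\]
Since $(\log\sigma)'(r)=1/(r(1-r^2))$, we have $\sigma(r')\ge\re^{-2N^{-\kappa}}\sigma(r)$.

\begin{lemma}\label{Pi}
Let $\Lambda(r)=(1+\sigma^2)\re^{-|a|^2/\sigma^2}$. For all $a\ne0$ and $r\in(0,1)$,
\[
1-\Lambda(r)\le\Pi(a,r)\le\min\big(1/\Lambda(r),\ \sqrt\pi\,|a|/\sigma\big).
\]
With the parameters above and $r\in[r_-,r_+]$, we also have $\Pi(a,r')\le\Pi(a,r)+N^{-\kappa/3}$.
\end{lemma}
\begin{proof}
By \eqref{fkp}, $\E n_r=\Lambda(r)$ and $\E[n_r(n_r-1)]\le\Lambda(r)^2$. The inequalities of Markov and Chebyshev give the two bounds involving $\Lambda$. If $\phi_a$ has no zero in $\overline{D_r}$, then $1/|a|$ is at most the mean of $1/|\phi_a|$ on $|z|=r$. This mean has expectation at most $\E|\sigma c_1|^{-1}=\sqrt\pi/\sigma$, and Markov's inequality gives the remaining bound.

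Next, $\Pi(a,r')-\Pi(a,r)\le\Lambda(r)-\Lambda(r')$, so we may assume that $\Lambda(r)>1/N$. As $1+\sigma^2\le N$, this forces $|a|^2/\sigma^2\le2\log N$. Hence $\Lambda(r)/\Lambda(r')\le1+CN^{-\kappa}\log N$, and
\[
\Pi(a,r')-\Pi(a,r)\le\min\big(C\Lambda(r')N^{-\kappa}\log N,\ 1/\Lambda(r')\big)\le N^{-\kappa/3}.\qedhere
\]
\end{proof}

We separate $f$ into a deterministic part and a Gaussian part. Let $\xi_1,\ldots,\xi_N$ be independent standard real Gaussian variables, and put
\[
g=\frac1N\sum_jK_j,\qquad h=a-\sqrt N\,g,\qquad Y=\frac1{\sqrt N}\sum_j\xi_jK_j.
\]
Then $h(0)=a$. Partial fractions give
\begin{equation}\label{cov}
\E\,Y(z)\overline{Y(w)}=\frac{z\bar w}{1-z\bar w}\big(1+g(z)+\overline{g(w)}\big),\qquad
\E\,Y(z)Y(w)=w\,\frac{g(z)-g(w)}{z-w}-g(w).
\end{equation}
Setting $g=0$ in these formulas gives the covariances of $G$.

\begin{lemma}\label{coupling}
The $W_j$ and the $\xi_j$ can be coupled so that, w.o.p.,
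\begin{equation}\label{kmt}
\sup_{D_r}|f-(h-Y)|\le b.
\end{equation}
Moreover, for each deterministic $z\in D_r$, w.o.p.,
\begin{equation}\label{point}
|f(z)-h(z)|\le\tfrac1{10}\max\big(N^\kappa\sigma,|h(z)|\big).
\end{equation}
\end{lemma}
\begin{proof}
The Koml\'os--Major--Tusn\'ady theorem \cite{KMT} provides a coupling for which
\[
\PP\Big(\max_{l\le N}\Big|\sum_{j\le l}(W_j-1-\xi_j)\Big|>C\log N+y\Big)\le C\re^{-y/C},\qquad y>0.
\]
For $z\in D_r$, the supremum and the total variation of $K(z,\cdot)$ on $[0,1]$ are at most $Cr/(1-r)$. By summation by parts and \eqref{scales}, w.o.p.\ the functions $N^{-1/2}\sum_j(W_j-1)K_j$ and $Y$ differ by at most $C\eps\sigma\log^2N$ on $D_r$. Also, w.o.p.,
\[
|f(0)-a|\le C|a|\big(|t|+N^{-1/2}\log N\big)\le CN^{\kappa-\delta}\sigma.
\]
This proves \eqref{kmt}.

Let $J$ be the maximum in \eqref{point}. Since $|a|\le N^\kappa\sigma$, we have $|g(z)|\le2J/\sqrt N$. By \eqref{cov}, the standard deviation of $Y(z)$ is at most $\sigma(1+|g(z)|)\le J(N^{-\kappa}+2\eps)$. A Gaussian tail bound and \eqref{kmt} give \eqref{point}.
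\end{proof}

The next two lemmas will show that a small value of $f$ is unlikely unless $f$ has a zero. Fix a maximal $\eta$-separated subset $\mathcal S$ of the circle $|z|=r'$. Let $d=1$ if $r\le1/2$ and $d=L$ otherwise. For $z\in\mathcal S$ and a function $F$, put
\[
z_l=z\re^{\ri l\eta/(dr')}\quad(1\le l\le d),\qquad \|F\|_z=\Big(\frac1d\sum_{l=1}^d|F(z_l)|^2\Big)^{1/2}.
\]
All the points $z_l$ are within distance $\eta$ of $z$.

\begin{lemma}\label{harnack}
Let $F\in H(D_r)$ have no zero and satisfy $|F|\le N^3$.
\begin{enumerate}[label=\roman*)]
\item If $|z|\le r'$, $y\ge N^{-1}$ and $|F(z)|\le y$, then $|F(w)|\le2y$ whenever $|w-z|\le3\eta$.
\item If $\min_{|z|\le r'}|F(z)|\le3b$, then some $z\in\mathcal S$ satisfies $|F(z)|\le6b$ and $\|F\|_z\le6b$.
\end{enumerate}
\end{lemma}
\begin{proof}
For i) we may assume that $y\le N^3$. The function $\log(N^3/|F|)$ is harmonic and nonnegative on the disk of center $z$ and radius $r-r'=N^\kappa\eta$. By Harnack's inequality its value at $w$ is at least
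\[
(1-6N^{-\kappa})\log(N^3/y)\ge\log(N^3/y)-\log2.
\]
For ii), the minimum principle gives a point of the circle $|z|=r'$ where $|F|\le3b$. This point is within distance $\eta$ of $\mathcal S$, and i) applies.
\end{proof}

\begin{lemma}\label{flat}
For every deterministic function $F$ on $D_r$,
\[
\PP\Big(\min_{z\in\mathcal S}\|F-G\|_z\le8b\Big)\le N^{-\beta}.
\]
\end{lemma}
\begin{proof}
We have $\#\mathcal S\le CN^{2\kappa}/(1-r)$. By Cauchy's determinant formula, the covariance matrix of $(G(z_l))_{l\le d}$ has determinant
\[
\sigma(r')^{2d}\prod_{l<m}\Big|\frac{z_l-z_m}{1-z_l\bar z_m}\Big|^2.
\]
The density of this vector is at most the reciprocal of the determinant. If $r\le1/2$, a union bound gives $CN^{2\kappa-2\beta}$. If $r>1/2$, each quotient has modulus at least $N^{-2\kappa}/C$, so the product is at least $N^{-2\kappa L^2}/C=N^{-2}/C$. The union bound is then $CN^{1+2\kappa}N^{2-2\beta L}\le CN^{-1+2\kappa}$.
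\end{proof}

To pass from $Y$ to $G$ we use the smoothing argument for Gaussian extrema of \cite{Cha,CCK}.

\begin{lemma}\label{compare}
Let $(X_i)_{i\le n}$ and $(\widetilde X_i)_{i\le n}$ be two Gaussian families of vectors in $\R^k$. Assume that they have the same means, and that their covariance matrices differ entrywise by at most $\Delta$. Then for $y\ge0$ and $b>0$,
\[
\PP\big(\min_i|X_i|\le y\big)\le\PP\big(\min_i|\widetilde X_i|\le y+b\big)+C_k\,\Delta\,b^{-2}\log(2n).
\]
\end{lemma}
\begin{proof}
Put $b_0=b/3$, $\lambda=\log(2n)/b_0$ and
\[
S(x)=-\lambda^{-1}\log\sum_i\exp\Big(-\lambda\sqrt{|x_i|^2+b_0^2}\Big).
\]
Then $\big|S(x)-\min_i|x_i|\big|\le b_0$. The absolute values of the first partial derivatives of $S$ sum to at most $k$, and those of the second ones to at most $k^2(b_0^{-1}+2\lambda)$. Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ below $y+b_0$ and to $0$ above $y+2b_0$, with $|\chi'|\le C/b$ and $|\chi''|\le C/b^2$. The Gaussian interpolation formula bounds $|\E\chi(S(X))-\E\chi(S(\widetilde X))|$ by $\Delta/2$ times the supremum of the sum of the absolute second partial derivatives of $\chi\circ S$. This supremum is at most $C_kb^{-2}\log(2n)$.
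\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
Let $r\in[r_-,r_+]$. Consider the events and the deterministic set
\[
\mathcal A=\{f\text{ has no zero in }D_r\},\qquad
\mathcal B=\Big\{\min_{|z|\le r'}|f(z)|\le3b\Big\},\qquad
\Omega=\{|z|\le r':|h(z)|\le N^\kappa\sigma\}.
\]
By Lemma \ref{equation}, $\PP(\rho\ge r)=\PP(\mathcal A)$. By \eqref{f} and \eqref{scales}, w.o.p.\ $|f|\le N^3$ on $D_r$.

\emph{Step 1: covariances near $\Omega$.} Suppose that there are $z\in\Omega$ and $w$ with $|w-z|\le3\eta$ and $|h(w)|>3N^\kappa\sigma$. By \eqref{point}, w.o.p.\ $|f(z)|\le1.1N^\kappa\sigma$ and $|f(w)|\ge2.7N^\kappa\sigma$. Lemma \ref{harnack} i) then shows that $\mathcal A$ fails w.o.p., and there is nothing more to prove for this $r$.

We may therefore assume that $|h|\le3N^\kappa\sigma$ within distance $3\eta$ of $\Omega$. On that set $|g|\le4N^\kappa\eps r^2$. Let $z,w$ be within distance $\eta$ of $\Omega$. Then
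\[
\Big|\frac{g(z)-g(w)}{z-w}\Big|\le\frac{8N^\kappa\eps r^2}\eta,
\]
directly if $|z-w|\ge\eta$, and by Cauchy's estimate for $g'$ otherwise. We have $r^3/\eta\le2N^{2\kappa}\sigma^2$. By \eqref{cov}, the covariances of the real and imaginary parts of $Y$ at such points differ from those of $G$ by at most
\[
\Delta=CN^{4\kappa-\delta}\sigma^2.
\]
For $n\le CN^{12}$ and $k\le2L$, the error in Lemma \ref{compare} is thus at most $N^{-\beta}$.

\emph{Step 2: $\mathcal A\cap\mathcal B$ is unlikely.} By \eqref{point} and a union bound, w.o.p.\ $|f|>6b$ on $\mathcal S\setminus\Omega$. Lemma \ref{harnack} ii) and \eqref{kmt} show that, up to an event of negligible probability, $\mathcal A\cap\mathcal B$ implies $\|h-Y\|_z\le7b$ for some $z\in\mathcal S\cap\Omega$. Lemmas \ref{compare} and \ref{flat} give
\[
\PP(\mathcal A\cap\mathcal B)\le\PP\Big(\min_{z\in\mathcal S\cap\Omega}\|h-G\|_z\le8b\Big)+2N^{-\beta}\le3N^{-\beta}.
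\]

\emph{Step 3: a lower bound for $\PP(\mathcal B)$.} On $D_r$ we have $|h'|\le\sqrt N(1-r)^{-2}\le N^3$. W.o.p.\ $|c_k|\le\sqrt k\log N$ for all $k$, and then $|G'|\le N^3$ on $D_r$. A union bound over a grid of mesh $N^{-6}$ now shows that w.o.p.\ $|G|\le N^\kappa\sigma$ on $D_r$.

Let $\mathcal N$ be a maximal $N^{-6}$-separated subset of $\Omega$. When the preceding bounds hold, any zero of $h-G$ in $D_{r'}$ lies in $\Omega$, and forces $\min_{\mathcal N}|h-G|\le2N^{-3}\le b$. By Proposition \ref{shift}, Lemma \ref{compare} and \eqref{kmt},
\begin{align*}
1-\Pi(a,r')&\le\PP(h-G\text{ has a zero in }D_{r'})\\
&\le\PP\big(\min_{\mathcal N}|h-Y|\le2b\big)+2N^{-\beta}\le\PP(\mathcal B)+3N^{-\beta}.
\end{align*}

\emph{Step 4: the upper bound.} Steps 2 and 3 and Lemma \ref{Pi} give
\[
\PP(\mathcal A)\le\PP(\mathcal A\cap\mathcal B)+1-\PP(\mathcal B)\le\Pi(a,r')+6N^{-\beta}\le\Pi(a,r)+2N^{-\kappa/3}.
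\]
Lemma \ref{Pi} also gives $\Pi(a,r_-)\ge1-N^{-1}$ and $\Pi(a,r_+)\le\sqrt\pi N^{-\kappa}$. Both $\PP(\rho\ge r)$ and $\Pi(a,r)$ are nonincreasing in $r$. Hence \eqref{bound} holds for all $r\in(0,1)$ with $c=\kappa/4$.

\emph{Step 5: Haar matrices.} Let $n(x)=\#\{j:x_j\le x\}$. For a Haar matrix, $n(x)$ has the law of a sum of independent Bernoulli variables, with mean $Nx$ and variance $O(\log N)$ \cite{MM}. Bernstein's inequality at the points $j/N$ shows that w.o.p.\ $\sup_x|n(x)-Nx|\le N^\kappa$. We condition on a matrix with this property.

Write $\xi_j=\sqrt N\,(B_{j/N}-B_{(j-1)/N})$ for a real Brownian motion $B$. The integrals $\int_0^1\re^{-2\pi\ri kx}dB_x$, $k\ge1$, are independent standard complex Gaussian variables, so we may take $G(z)=\int_0^1K(z,x)\,dB_x$. W.o.p.\ $\sup_x|B_{n(x)/N}-B_x|\le N^{\kappa-1/2}$. We integrate by parts in $x$, using $\int_0^1K(z,x)\,dx=0$, the variation bound on $K$ and \eqref{scales}. This gives
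\[
|h-a|+|Y-G|\le CN^\kappa\eps\sigma\le b\quad\text{on }D_r.
\]
By \eqref{kmt}, w.o.p.\ $|f-\phi_a|\le2b$ on $D_r$.

By Lemmas \ref{harnack} ii) and \ref{flat}, the probability that $\phi_a$ has no zero in $D_r$ while $\min_{|z|\le r'}|\phi_a|\le3b$ is at most $2N^{-\beta}$. If this minimum exceeds $3b$ and $|f-\phi_a|\le2b$, then $f$ has no zero in $D_{r'}$. Hence, for $r\in[r_-,r_+]$,
\[
\PP(\rho\ge r')\ge\Pi(a,r)-3N^{-\beta}\ge\Pi(a,r')-2N^{-\kappa/3}.
\]
The radius $r'$ depends continuously on $r$. At $r=r_-$ and $r=r_+$, the value $\Pi(a,r')$ is within $2N^{-\kappa/3}$ of $1$ and of $0$ respectively. Monotonicity again covers the remaining radii.
\end{proof}

\begin{rmk}
The restrictions on $t$ and $v$ are needed.

Let $N$ be even, $U=\diag(I_{N/2},-I_{N/2})$ and $t=-1/N$. The eigenvalues in $\D$ solve $z^2+(1-t)(v^*Uv)z-t=0$, and $\sqrt N\,v^*Uv$ converges in law to a standard real Gaussian variable $\xi$. When the roots are not real, both have modulus $N^{-1/2}$. Thus $\PP(\rho\ge N^{-1/2})\to\PP(|\xi|\le2)>0.95$, whereas $\Pi(-N^{-1/2},N^{-1/2})\to\PP(|c_1|\le1)=1-\re^{-1}$.

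Let $t\in(0,1)$ be fixed and $U$ Haar-distributed. Then $1-\rho^2\sim(1-t^2)\log N/(Nt^2)$ in probability \cite[Section 1.3]{FKP}. Take $1-r^2=\theta\log N/(Nt^2)$ with $1-t^2<\theta<1$. The left side of \eqref{bound} tends to $1$, and the right side tends to $0$ by Lemma \ref{Pi}.

Finally, if $U$ is the cyclic shift and $v=e_1$ is deterministic, every eigenvalue has modulus $|t|^{1/N}$.
\end{rmk}

\section{The Cases Of Equality At The Critical Time}\label{S3}

From now on $a\in\C^*$ is fixed and $t=aN^{-1/2}$. We treat two situations together.
\begin{itemize}
\item $U_N$ is deterministic. Then $\mu_N$ denotes its normalized spectral counting measure, and $\tau=1$.
\item $U_N=M$ has i.i.d.\ eigenvalues. Then $\mu_N$ denotes the law of $Z_1$, and $\tau=\sqrt2$.
\end{itemize}
Let $f_N$ be the function \eqref{f}, whose terms we no longer order. Put
\[
m_k=\int\bar\zeta^{\,k}d\mu_N(\zeta),\qquad h_N(z)=a-\sqrt N\sum_{k\ge1}m_kz^k,\qquad X_N=h_N-f_N.
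\]
In both situations $h_N$ is deterministic. All the statements below also apply along subsequences.

\begin{lemma}\label{clt}
The sequence $X_N$ is tight in $H(\D)$. If $\mu_N$ converges weakly to the uniform law, then $X_N\to\tau G$ in law.
\end{lemma}
\begin{proof}
By the law of large numbers, $X_N(0)\to0$ in probability. The function
\[
X_N(z)-X_N(0)=N^{-1/2}\sum_j\big(W_jK_j(z)-\E[W_jK_j(z)]\big)
\]
has second moment at most $2(1-|z|)^{-2}$. A locally uniform bound on second moments gives tightness \cite[Proposition 6]{Fares}.

Its Taylor coefficients are normalized sums of independent centered variables with bounded third moments. In the first situation, the covariance and pseudo-covariance of the coefficients of orders $k,l\ge1$ are $m_{k-l}$ and $m_{k+l}$. In the second, they are $2m_{k-l}-m_k\overline{m_l}$ and $2m_{k+l}-m_km_l$. If $\mu_N$ tends to the uniform law, the limits are $\tau^2\mathbf 1_{k=l}$ and $0$. Lyapunov's central limit theorem identifies the limit of $X_N$.
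\end{proof}

The functions $h_N$ need not be locally bounded. The next lemma shows that they are when $f_N$ has few zeros. Its first step, which separates uniform from nonuniform limits of $\mu_N$, parallels the result of Pemantle and Rivin \cite{PR} on critical points of random polynomials.

\begin{lemma}\label{normal}
Let $r\in(0,1)$ and $p>0$. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $p$, $f_N$ has no zero in $D_r$.
\item The sequence $h_N'(0)$ is bounded, and with probability at least $p$, $f_N$ has at most one zero in $D_r$.
\end{enumerate}
Then, along a subsequence, $h_N$ converges in $H(D_r)$ to some $h$ with $h(0)=a$, and $f_N\to h-\tau G$ in law in $H(D_r)$.
\end{lemma}
\begin{proof}
We may assume that $\mu_N\to\mu$ weakly. By tightness of $X_N$, the function $-N^{-1/2}f_N$ converges in probability to $\sum_{k\ge1}z^k\int\bar\zeta^{\,k}d\mu$. This limit vanishes at $0$, and in case (b) so does its derivative. By Hurwitz's theorem it must vanish identically. So $\mu$ is uniform and $X_N\to\tau G$ in law.

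By Skorokhod's theorem we may suppose that this convergence is almost sure. Let $((\widetilde X_N)_N,\widetilde G)$ be an independent copy, and $\widetilde f_N=h_N-\widetilde X_N$. With probability at least $p^2$, both $f_N$ and $\widetilde f_N$ satisfy the assumed bound on the number of zeros for infinitely many $N$. Fix such an outcome for which both sequences $X_N,\widetilde X_N$ converge and $G\ne\widetilde G$, and keep only those $N$. After a further extraction, the zeros of $f_N$ and $\widetilde f_N$ in $D_r$, if present, converge in $\overline{D_r}$.

Remove these limits and the zeros of $G-\widetilde G$ from $D_r$. What remains is a connected open set $\mathcal O$, which contains the circle $|z|=s$ for all but countably many $s<r$. On each relatively compact open subset of $\mathcal O$, the functions
\[
\frac{f_N}{f_N-\widetilde f_N}=\frac{f_N}{\widetilde X_N-X_N}
\]
are eventually analytic and omit the values $0$ and $1$. By Montel's theorem, a subsequence of $f_N$ converges locally uniformly on $\mathcal O$, either to an analytic function or to $\infty$.

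Suppose that the limit is $\infty$, and fix a circle $|z|=s$ in $\mathcal O$. Since $f_N(0)\to a$, the minimum principle forces $f_N$ to have a zero $\lambda_N\in D_s$ for large $N$. We are then in case (b), and $f_N=(1-z/\lambda_N)F_N$ with $F_N$ zero-free on $D_r$. The minimum principle gives
\[
|F_N|\ge\tfrac12|\lambda_N|\min_{|z|=s}|f_N|\quad\text{on }D_s.
\]
Evaluating at $0$ shows that $\lambda_N\to0$. The same bound shows that $\log|F_N/\lambda_N|$ is eventually positive on $D_s$. Harnack's gradient estimate for this harmonic function yields
\[
\Big|\frac{f_N'(0)}{f_N(0)}\Big|\ge\frac1{|\lambda_N|}-\Big|\frac{F_N'(0)}{F_N(0)}\Big|\ge\frac1{|\lambda_N|}-\frac2s\log\Big|\frac{f_N(0)}{\lambda_N}\Big|\longrightarrow\infty.
\]
This contradicts the boundedness of $f_N'(0)=h_N'(0)-X_N'(0)$.

The limit is therefore finite. By the maximum principle, $h_N=f_N+X_N$ converges in $H(D_r)$ along our subsequence. Since $h_N$ is deterministic, this conclusion does not depend on the chosen outcome, and the convergence of $f_N$ in law follows.
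\end{proof}

\begin{proposition}\label{equality}
For each $r\in(0,1)$ we have $\limsup_N\PP(\rho\ge r)\le\Pi(a/\tau,r)$. If $\PP(\rho\ge r)\to\Pi(a/\tau,r)$, then $h_N\to a$ in $H(D_r)$.
\end{proposition}
\begin{proof}
Consider any subsequence along which $\PP(\rho\ge r)\to p\ge\Pi(a/\tau,r)$. Then $p>0$, and Lemma \ref{normal} gives a further subsequence with $h_N\to h$ and $f_N\to h-\tau G$. By Hurwitz's theorem, the functions that are zero-free or identically zero form a closed subset of $H(D_r)$. The Portmanteau theorem and Proposition \ref{shift} give
\[
p\le\PP(h/\tau-G\text{ has no zero in }D_r)\le\Pi(a/\tau,r).
\]
So equality holds throughout, and $h=a$ by the equality case of Proposition \ref{shift}. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorems \ref{general} and \ref{iid}]
We begin with the two situations of this section. By Cauchy's estimates, iii) is equivalent to $h_N\to a$ in $H(\D)$. If iii) holds, then $\mu_N$ tends to the uniform law, and Lemma \ref{clt} gives $f_N\to\tau\phi_{a/\tau}$ in law. Convergence in law to an analytic function that is not identically zero implies vague convergence of the zeros \cite[Proposition 4]{Fares}, which is i). Next, i) implies ii), because the limit almost surely has no zero on a given circle. Proposition \ref{equality} shows that ii) implies iii), and gives the upper bound in Theorem \ref{iid}. This proves Theorem \ref{iid}, and Theorem \ref{general} for deterministic matrices.

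Now let the $U_N$ be random, and place them on one probability space. If iii) holds, every subsequence has a further subsequence along which iii) holds almost surely for all $r$. The deterministic case and dominated convergence give i), and hence ii).

Conversely, assume ii) and put $p_N(r)=\PP(\rho\ge r\mid U_N)$. By Theorem \ref{main}, $p_N(r)\le\Pi(a,r)+N^{-c}$, while $\E p_N(r)\to\Pi(a,r)$. Thus $p_N(r)\to\Pi(a,r)$ in probability. Every subsequence has a further subsequence along which this holds almost surely for all rational $r$. Along it, Proposition \ref{equality} gives iii) almost surely. Hence iii) holds in probability.
\end{proof}

\section{Outliers At The Critical Time}\label{S4}

As in \cite{Fares}, the obstruction to an outlier is that the limiting function has two zeros in a small disk with positive probability. Lemma \ref{normal} supplies such a limit from a bound on the trace alone. Disks of shrinking radius need a separate argument.

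\begin{proof}[Proof of Theorem \ref{outlier}]
Suppose that there is a strongly separated outlier, and that $|\tr U_N|/\sqrt N$ does not tend to infinity in probability. Along a subsequence, $|\tr U_N|\le C\sqrt N$ with probability bounded below. The conditional probability of separation given $U_N$ tends to $1$ in probability. We can therefore choose deterministic matrices with $|\tr U_N|\le C\sqrt N$ for which separation holds w.h.p. For these matrices $h_N'(0)$ is bounded, $f_N'(0)$ is tight, and $f_N(0)\to a$ in probability.

Assume first that $\alpha_1<0$, and put $R=\min(R_2,1/2)$. Then $R_1\to0$, and $R/R_1$ grows like a positive power of $N$. W.h.p.\ $f_N=(1-z/\lambda)F$, where $|\lambda|<R_1$ and $F$ has no zero in $D_R$. On $|z|=R$ we have $|F|\le|f_N|$, and by \eqref{f} this is at most $N$ w.h.p. Harnack's gradient estimate for $\log(N/|F|)$ on $D_R$ gives, w.h.p.,
\[
\Big|\frac{f_N'(0)}{f_N(0)}\Big|\ge\frac1{R_1}-\frac2R\log\frac N{|f_N(0)|}\ge\frac1{2R_1}.
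\]
This contradicts tightness.

Assume now that $\alpha_1\ge0$, and put $r=d_1/2\le R_1$. W.h.p.\ $f_N$ has at most one zero in $D_r$. By Lemma \ref{normal} (b) and Hurwitz's theorem, there is $h\in H(D_r)$ with $h(0)=a$ such that $h-G$ almost surely has at most one zero in $D_r$. The support of the law of $G$ in $H(D_r)$ contains every polynomial vanishing at $0$, and hence every analytic function vanishing at $0$. With positive probability, $h-G$ is thus close enough to $a(1-4z^2/r^2)$ to have two zeros in $D_r$. This is again a contradiction.

For the example, let $Z_1$ have density $1+2\omega_NN^{-1/2}\cos\theta$ with respect to the uniform law. Then $\tr M$ has mean $\omega_N\sqrt N$ and variance at most $N$. Moreover $f_N=a-\omega_Nz-X_N$, with $X_N$ tight by Lemma \ref{clt}. By Rouch\'e's theorem, w.h.p.\ $f_N$ has exactly one zero in $D_{1/2}$, and it lies in $D_{1/4}$. Almost surely the spectrum of $M$ is simple and no eigenvector is orthogonal to $v$, so all $N$ eigenvalues of $MA(t)$ lie in $\D$. The definition of a strongly separated outlier is satisfied with $\alpha_1=0$, $\alpha_2=1$ and $d_1=d_2=1/2$.
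\end{proof}

\begin{thebibliography}{99}

\bibitem{And} T. W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc. \textbf{6} (1955), 170--176.

\bibitem{BCE} F. Barthe and D. Cordero-Erausquin, \emph{A Gaussian correlation inequality for plurisubharmonic functions}, arXiv:2207.03847.

\bibitem{Cha} S. Chatterjee, \emph{An error bound in the Sudakov--Fernique inequality}, arXiv:math/0510424.

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato, \emph{Comparison and anti-concentration bounds for maxima of Gaussian random vectors}, Probab. Theory Related Fields \textbf{162} (2015), 47--70.

\bibitem{CE} D. Cordero-Erausquin, \emph{On Berndtsson's generalization of Pr\'ekopa's theorem}, Math. Z. \textbf{249} (2005), 401--410.

\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi and B. Maurey, \emph{The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems}, J. Funct. Anal. \textbf{214} (2004), 410--427.

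\bibitem{DR} G. Dubach and J. Reker, \emph{Dynamics of a rank-one multiplicative perturbation of a unitary matrix}, Random Matrices Theory Appl. \textbf{13} (2024), 2450007.

\bibitem{Fares} A. Fares, \emph{Zeros of random analytic functions and spectral properties of perturbed unitary matrices}, arXiv:2509.03252.

\bibitem{FI} P. J. Forrester and J. R. Ipsen, \emph{A generalisation of the relation between zeros of the complex Kac polynomial and eigenvalues of truncated unitary matrices}, Probab. Theory Related Fields \textbf{175} (2019), 833--847.

\bibitem{Fyo} Y. V. Fyodorov, \emph{Spectra of random matrices close to unitary and scattering theory for discrete-time systems}, in Disordered and Complex Systems, AIP Conf. Proc. \textbf{553} (2001), 191--196.

\bibitem{FKP} Y. V. Fyodorov, B. A. Khoruzhenko and T. Prellberg, \emph{Zeros of conditional Gaussian analytic functions, random sub-unitary matrices and $q$-series}, arXiv:2412.06086.

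\bibitem{Hor} L. H\"ormander, \emph{$L^2$ estimates and existence theorems for the $\bar\partial$ operator}, Acta Math. \textbf{113} (1965), 89--152.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, \emph{An approximation of partial sums of independent RV's, and the sample DF. II}, Z. Wahrsch. Verw. Gebiete \textbf{34} (1976), 33--58.

\bibitem{LLN} Y. Li, M. Liu and J. Najnudel, \emph{Bulk limits of the truncated circular beta ensembles}, arXiv:2610.27753.

\bibitem{MM} E. S. Meckes and M. W. Meckes, \emph{Spectral measures of powers of random matrices}, Electron. Commun. Probab. \textbf{18} (2013), no. 78.

\bibitem{PR} R. Pemantle and I. Rivin, \emph{The distribution of zeros of the derivative of a random polynomial}, in Advances in Combinatorics, Springer, 2013, 259--273.

\bibitem{Ves} E. Vesentini, \emph{On the subharmonicity of the spectral radius}, Boll. Un. Mat. Ital. (4) \textbf{1} (1968), 427--429.

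\end{thebibliography}
\end{document}
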